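# The cost of a monotone forcing sequence in a line search SQP method without a penalty function or a filter

Claude

*Autonomous unpublished manuscript*

**Abstract** Shen, Zhang, Wang and Shao proposed a sequential quadratic programming (SQP) method in which a nonincreasing bound on the constraint violation, the forcing sequence, replaces the penalty function and the filter. We ask what this monotonicity costs in the number $N(\varepsilon)$ of iterations needed to reach an $\varepsilon$-KKT point. For equality constraints with a strongly convex linear combination, one nondegenerate local maximizer with a nonzero multiplier forces $N(\varepsilon)=\Omega(\varepsilon^{-2})$ from suitable $\varepsilon$-dependent starting points, for all bounded, uniformly positive definite Hessian approximations. With identity Hessian approximations we prove more on two fixed $3\times3$ eigenvalue problems. On one, the expected time to approach a minimizer from a random start is infinite. On the other, no nonincreasing forcing sequence that starts small and is independent of $\varepsilon$ has worst case $o(\varepsilon^{-2})$.

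Our upper bounds omit one clause of the switching test. They assume that the iterates stay in a compact set without infeasible stationary points, on which the relaxed constant positive linear dependence condition (RCPLD) and a local KKT error bound hold. The original sequence then gives $\mathcal O(\varepsilon^{-2})$. A new sequence that can grow again, used with a quadratic Armijo term, gives $\mathcal O(\log(1/\varepsilon))$ uniformly in the starting point.

**Keywords** Sequential quadratic programming · Forcing sequence · Iteration complexity · Saddle points · RCPLD

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60

## 1 Introduction

We study the nonlinear program

$$
(NLP)\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I,
$$

where $\mathcal E\cup\mathcal I=\{1,\dots,m\}$ and all functions are twice continuously differentiable.

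SQP methods for (NLP) are usually globalized by a penalty function or a filter [9]. A simpler device is to keep the constraint violation below a number $R_k$, and to test the objective only when the step promises to reduce it. Ulbrich and Ulbrich [18], Xue et al. [19] and Bielschowsky and Gomes [2] tie the permitted violation to the current optimality measure. In funnel methods [10, 15] and related schemes [16] the bound never increases. Shen, Zhang, Wang and Shao [17] use a particularly economical rule of the second kind: $R_k$ is reset to the current violation when the direction is not one of sufficient descent, and is otherwise unchanged. They combine it with the subproblem of Burke and Han [3] and analyze global convergence under the RCPLD of Andreani et al. [1].

Complexity results for related methods are polynomial upper bounds. Facchinei et al. [8] obtain $\mathcal O(\varepsilon^{-2})$ for a penalty-free method with Burke–Han directions under an extended Mangasarian–Fromovitz condition; see also [6] for a trust funnel method and [5] for SQP with a merit function. The classical matching examples for descent methods are specially constructed functions [4], and along any single run of steepest descent the bound improves to $o(\varepsilon^{-2})$ [12]. When all stationary points are nondegenerate one expects a logarithmic dependence on $\varepsilon$, as is known for feasible methods on strict saddle problems [11].

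In this paper we ask whether the method of [17] has such a logarithmic bound. It does not, because the rule cannot tell a saddle point from a minimizer. A passage at distance $\delta$ from a saddle can reduce $R_k$ to order $\delta^2$, and the reduction is permanent. The iterates then need order $\delta^{-2}$ steps to travel a fixed distance along a curved constraint. That a narrow tube forces short steps is an old observation, and part of the motivation for [2, 18]. We are not aware of earlier lower bounds showing that a method creates such a tube on a fixed nondegenerate problem. The effect differs from the slow escape of gradient descent [7], since the time is lost away from the saddle, where the KKT residual is of order one.

The main results are as follows. All of them assume bounded, uniformly positive definite Hessian approximations.

1. Suppose that all constraints are equalities and that some linear combination of them is strongly convex near a nondegenerate local maximizer with nonzero multiplier. Then the method of [17] needs $\Omega(\varepsilon^{-2})$ iterations from some starting point (Theorem 5.1). The point depends on $\varepsilon$, but the problem does not.
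2. On a $3\times3$ eigenvalue problem with identity Hessian approximations and a random start, the expected number of iterations grows at least like a power of $1/\varepsilon$. The expected time to come within distance one of a minimizer is infinite (Theorem 5.2).
3. On another such problem, again with identity matrices, no nonincreasing rule with small $R_0$ that is independent of $\varepsilon$ achieves $o(\varepsilon^{-2})$ uniformly in the start (Theorem 5.3).
4. Suppose that the iterates stay in a compact set without infeasible stationary points, on which the RCPLD and a KKT error bound hold, and omit the clause described in Remark 3.1. Then the rule of [17] needs $\mathcal O(\varepsilon^{-2})$ iterations (Theorem 4.1). A new rule, with a quadratic Armijo term, needs only $\mathcal O(\log(1/\varepsilon))$ (Theorem 4.2). It uses no penalty parameter, filter or multiplier estimate.

Section 2 collects preliminaries and Sect. 3 states the algorithm. Upper and lower bounds are proved in Sects. 4 and 5. Section 6 treats local convergence of the new rule, and Sect. 7 concludes.

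**Notation** The norm $\|\cdot\|$ is Euclidean, $L(x,\lambda)=f(x)+\lambda^Tc(x)$, and $\mathcal D$ is the feasible set. With $\ell_i(x,d)=c_i(x)+\nabla c_i(x)^Td$, put

$$
h(x)=\left\|\begin{pmatrix}c_{\mathcal E}(x)\\ \max\{c_{\mathcal I}(x),0\}\end{pmatrix}\right\|_\infty,\qquad
\Phi(x,\sigma)=\min_{\|d\|_\infty\le\sigma}\left\|\begin{pmatrix}\ell_{\mathcal E}(x,d)\\ \max\{\ell_{\mathcal I}(x,d),0\}\end{pmatrix}\right\|_\infty. \tag{1.1}
$$

We write $f_k=f(x_k)$, $h_k=h(x_k)$, and so on. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem, the parameters, and $S$ and $M$ in Sect. 4. They never depend on $x_0$, $k$, $\varepsilon$ or the choices made during a run.

## 2 Preliminaries

**Definition 2.1** ([1]) Let $\bar x\in\mathcal D$, and let $\mathcal E_0\subset\mathcal E$ index a basis of the span of the equality gradients at $\bar x$. The RCPLD holds at $\bar x$ if there is a neighborhood of $\bar x$ with two properties.

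1. The equality gradients have constant rank on it.
2. Let $\mathcal I_0$ be a set of inequalities active at $\bar x$. If $\sum_{i\in\mathcal E_0\cup\mathcal I_0}\lambda_i\nabla c_i(\bar x)=0$ for some $\lambda\ne0$ with $\lambda_{\mathcal I_0}\ge0$, then these gradients are linearly dependent throughout the neighborhood.

We use two known facts.

**Lemma 2.1** *(i) ([1]) If the RCPLD holds at $\bar x$, then $\operatorname{dist}(x,\mathcal D)\le Ch(x)$ near $\bar x$.*

*(ii) ([3, Lemma 2.1]) We have $\Phi(x,\sigma)\le h(x)$, and equality implies $0\in\partial h(x)$, where $\partial h$ is the Clarke subdifferential.*

**Definition 2.2** Let
$$\operatorname{res}(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|c_{\mathcal E}(x)\|+\|\min\{\lambda_{\mathcal I},-c_{\mathcal I}(x)\}\|.$$
A KKT pair $(x^*,\lambda^*)$ satisfies the *KKT error bound* if $\|x-x^*\|\le C\operatorname{res}(x,\lambda)$ for all $(x,\lambda)$ near $(x^*,\lambda^*)$. When $\mathcal I=\emptyset$, we call $x^*$ *nondegenerate* if the constraint gradients at $x^*$ are linearly independent and the reduced Hessian of $L$ is nonsingular.

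Nondegeneracy implies the error bound by the inverse function theorem. More generally, the error bound holds whenever $\lambda^*$ is noncritical [14, Sect. 1.3]. It requires neither unique multipliers nor minimality of $x^*$.

## 3 Algorithm

### 3.1 The subproblems

Given $x$, a symmetric positive definite $B$ and radii $\sigma<\beta$, let $\underline d$ attain the minimum $\Phi=\Phi(x,\sigma)$ in (1.1). The direction $d$ solves

$$
\min_d\ \nabla f(x)^Td+\tfrac12d^TBd\quad\text{s.t.}\quad \ell_{\mathcal E}(x,d)=\ell_{\mathcal E}(x,\underline d),\quad \ell_i(x,d)\le\Phi\ (i\in\mathcal I),\quad \|d\|_\infty\le\beta. \tag{3.1}
$$

Its multipliers satisfy

$$
\nabla_xL(x,\lambda)+Bd+\pi=0,\qquad \pi^Td=\beta\|\pi\|_1,\qquad \lambda_i\ge0,\ \ \lambda_i(\ell_i(x,d)-\Phi)=0\ \ (i\in\mathcal I). \tag{3.2}
$$

We set $\Delta=-\nabla f(x)^Td$. The second-order correction $\tilde d$ solves the ordinary SQP subproblem at $y=x+d$, when that subproblem is consistent:

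$$
\min_{\tilde d}\ \nabla f(y)^T\tilde d+\tfrac12\tilde d^T\tilde B\tilde d\quad\text{s.t.}\quad \ell_{\mathcal E}(y,\tilde d)=0,\quad \ell_{\mathcal I}(y,\tilde d)\le0. \tag{3.3}
$$

### 3.2 The acceptance conditions

Fix $\eta,\eta_f\in(0,\frac12)$, $\xi,t\in(0,1)$, $\vartheta\ge0$, $\tau>0$ and $\nu\in[2,3]$. Iteration $k$ is of *$f$-type* if

$$\Delta_k\ge\xi d_k^TB_kd_k+\vartheta h_k, \tag{3.4}$$

and of *$h$-type* otherwise. A trial point $\hat x$ with step size $\alpha$ must satisfy

$$h(\hat x)\le R_k-\alpha\eta(R_k-\Phi_k). \tag{3.5}$$

At an $f$-type iteration it must also satisfy the nonmonotone condition [13]

$$f(\hat x)\le\hat f_k-\alpha\eta_f\min\{\Delta_k,\tau\|d_k\|^\nu\},\qquad \hat f_k=\max\{f_k,f_{k-1},f_{k-2}\}, \tag{3.6}$$

where terms with negative indices are omitted.

### 3.3 Two rules for the forcing sequence

Both rules set $R_k=h_k$ at $h$-type iterations. The first is Algorithm J of [17], and the second is new.

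**Rule J.** At an $f$-type iteration set $R_k=R_{k-1}$, where $R_{-1}=h_0+1$.

**Rule J′.** At an $f$-type iteration set $R_k=\min\{h_0+1,\ h_k+\gamma_k^2\|d_k\|^2\}$, where

$$
\varepsilon_k=\min_{j\le k}\|d_j\|,\qquad D_k=1+\max\{0,-\ln\varepsilon_k\},\qquad T_k=\max_{j\le k}\frac j{D_j},\qquad \gamma_k=\frac1{\ln(3+T_k)}.
$$

A relaxation of the size of a squared optimality measure goes back to [18]. The new ingredient is the weight $\gamma_k$. Since $T_k$ is the worst number of iterations per digit observed so far, the weight decreases only when the run is slower than it has ever been.

### 3.4 The overall algorithm

**Algorithm A.** Given $x_0$ and $0<\underline\sigma<\bar\sigma<\bar\beta$, repeat for $k=0,1,\dots$:

1. Choose $B_k$, $\sigma_k\in[\underline\sigma,\bar\sigma]$ and $\beta_k\in(\sigma_k,\bar\beta]$, and solve (3.1). Stop if $d_k=0$ or $\Phi_k=h_k>0$.
2. Choose $R_k>0$ with $R_k\ge h_k$.
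3. Try, in this order, $x_k+d_k$ and $x_k+d_k+\tilde d_k$ (both with $\alpha=1$), and then $x_k+\alpha d_k$ for $\alpha=t,t^2,\dots$. Skip the second point if (3.3) is inconsistent. The first acceptable point is $x_{k+1}$, and $\alpha_k$ is its step size.

Both rules are admissible in Step 2. Indeed, (3.5) gives $h_{k+1}\le R_k$. If $h_k=0$, then $0$ is feasible in (3.1), so $\Delta_k\ge d_k^TB_kd_k$ and the iteration is of $f$-type. Both rules keep $R_k\le h_0+1$, and under Rule J the sequence $R_k$ is nonincreasing. We study

$$N(\varepsilon)=\inf\{k:\|d_k\|\le\varepsilon\},\qquad 0<\varepsilon<1.$$

**Remark 3.1** The method of [17] uses Rule J with $\vartheta=0$, $\xi<\frac12$ and $\nu>2$. It has one further clause: for the corrected trial point, the switching test also requires $h_k\le\zeta\|d_k\|\|\tilde d_k\|$, where $\zeta>0$ is a parameter. Our upper bounds are proved without this clause. Our lower bounds hold with or without it, since they use only $h_{k+1}\le R_k$ for an accepted corrected point.

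## 4 Global complexity

We make the following assumptions.

- (A1) The points $x_k$ and $x_k+d_k$ lie in a compact set $S$.
- (A2) The functions $f$ and $c_i$ are twice continuously differentiable on $\mathbb R^n$.
- (A3) All matrices $B$, $\tilde B$ have eigenvalues in $[1/M,M]$.
- (A4) The RCPLD holds on $S\cap\mathcal D$, and $0\notin\partial h(x)$ for $x\in S\setminus\mathcal D$.
- (A5) Every KKT pair $(x^*,\lambda^*)$ with $x^*\in S$ satisfies the KKT error bound.

For $x\in S$ and admissible data in (3.1), put
$$e=\|d\|^2+|\Delta|,\qquad E=e+h(x).$$
Part (ii) of the first lemma is a uniform version of an argument in the proof of [17, Theorem 4.2].

**Lemma 4.1** *Let (A2)–(A4) hold. There are $\mu,\Lambda>0$ such that the following statements hold for all $x\in S$.*

*(i) $\Phi\le(1-\mu)h(x)$, $\Phi\le Ch(x)^2$ and $h(x)\le C\|d\|$.*

*(ii) $d^TBd\le\Delta+Ch(x)$. The analogous inequality holds for (3.3) if $y$ and $y+\tilde d$ lie in $S$.*

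*(iii) There is $\lambda$ with $\lambda_{\mathcal I}\ge0$, $\|\lambda\|_1\le\Lambda$ and $\operatorname{res}(x,\lambda)\le C\|d\|$, such that $|\ell_i(x,d)|\le C\|d\|^2$ whenever $\lambda_i\ne0$.*

*Proof* (i) If $h(x)$ is small, Lemma 2.1(i) and compactness give $x'\in\mathcal D$ with $\|x'-x\|\le Ch(x)\le\underline\sigma$. Using $x'-x$ in (1.1) gives $\Phi\le Ch(x)^2\le h(x)/2$. On the closure of the rest of $S$, the continuous function $h-\Phi(\cdot,\underline\sigma)$ is positive by Lemma 2.1(ii), so it is bounded away from zero. This proves the first two bounds. The constraints of (3.1) give $h(x)\le\Phi+C\|d\|$, and the third bound follows.

(ii) We claim that (3.2) has a solution with $\|\lambda\|_1\le\Lambda$ whenever $h(x)$ is small. Otherwise there are points $x^j\to\bar x\in S\cap\mathcal D$ at which the least multiplier norm tends to infinity. Take $\mathcal E_0$ as in Definition 2.1. By the constant rank property and Carathéodory's lemma, we can choose multipliers $\lambda^j$ supported on $\mathcal E_0\cup\mathcal I_0$, where $\mathcal I_0\subset\mathcal I$ and the corresponding gradients at $x^j$ are linearly independent.

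Pass to a subsequence on which $\mathcal I_0$ is fixed, $d^j\to\bar d$ and $(\lambda^j,\pi^j)/\|\lambda^j\|\to(\bar\lambda,\bar\pi)$. From (3.2) and $\Phi\to0$ we obtain $\sum\bar\lambda_i\nabla c_i(\bar x)+\bar\pi=0$ and $\bar\lambda_i\ell_i(\bar x,\bar d)=0$ for all $i$. Hence
$$\underline\sigma\|\bar\pi\|_1\le\bar\pi^T\bar d=\bar\lambda^Tc(\bar x)\le0.$$
So $\bar\pi=0$, and $\bar\lambda\neq0$ vanishes on the inactive inequalities. The RCPLD now contradicts linear independence at $x^j$, which proves the claim.

Multiplying the first equation of (3.2) by $d$ gives
$$d^TBd-\Delta\le\lambda^Tc(x)-\lambda^T\ell(x,d)\le2\Lambda h(x).$$
When $h(x)$ is not small, (ii) follows from boundedness of $d$. The proof for (3.3) is the same, with $\Phi=0$ and $\pi=0$.

(iii) If $\|d\|$ is small, then $h(x)$ is small and $\pi=0$. Take the multiplier just found. If $\lambda_i\ne0$, then $|\ell_i(x,d)|\le\Phi\le C\|d\|^2$, and hence $|c_i(x)|\le C\|d\|$. Together with (i) and (3.2), this bounds the residual. If $\|d\|$ is not small, take $\lambda=0$. □

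By (iii), the KKT residual at $x_{N(\varepsilon)}$ is $\mathcal O(\varepsilon)$. With the same $\lambda$ and $y=x+d$, Taylor's formula gives

$$\|\nabla_xL(y,\lambda)\|\le C\|d\|,\qquad h(y)+|\lambda^Tc(y)|\le C\|d\|^2. \tag{4.1}$$

The next two lemmas describe one iteration, for any admissible choice of $R_k$.

**Lemma 4.2** *Let (A1)–(A4) hold. Then*

$$|f_{k+1}-f_k+\alpha_k\Delta_k|\le C\alpha_k^2\|d_k\|^2,\qquad h_{k+1}\le(1-\alpha_k)h_k+\alpha_k\Phi_k+C\alpha_k^2\|d_k\|^2, \tag{4.2}$$

$$E_{k+1}\le CE_k,\qquad E_k\le C(E_{k+1}+h_k+\alpha_kE_k). \tag{4.3}$$

*Proof* For every trial point $x_k+\alpha d_k$, the estimates (4.2) are Taylor's formula. Suppose a corrected point is accepted, and put $\tilde\Delta=-\nabla f(y)^T\tilde d$. Lemma 4.1(ii), the constraints of (3.3) and (4.1) give
$$\kappa\|\tilde d\|^2-C\|d\|^2\le\tilde\Delta\le-\nabla_xL(y,\lambda)^T\tilde d-\lambda^Tc(y)\le C\|d\|\|\tilde d\|+C\|d\|^2.$$
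Thus $\|\tilde d\|^2+|\tilde\Delta|\le C\|d\|^2$, and Taylor's formula at $y$ gives (4.2).

Next let $x,x'\in S$, with primes marking the data at $x'$, and put
$$\Gamma=E+h(x')+|f(x')-f(x)|+\|x'-x\|^2.$$
Take $\lambda$ from Lemma 4.1(iii) at $x$. The identity
$$\lambda^Tc(x)=\lambda^T\ell(x,d)-\nabla_xL(x,\lambda)^Td-\Delta$$
gives $|\lambda^Tc(x)|\le CE$. Also $|L(x',\lambda)-L(x,\lambda)|\le C\Gamma$. Hence $|\lambda^Tc(x')|\le C\Gamma$, and moreover $\|\nabla_xL(x',\lambda)\|\le C\sqrt\Gamma$. Therefore
$$\kappa\|d'\|^2-C\Gamma\le\Delta'=-\nabla_xL(x',\lambda)^Td'+\lambda^T\big(\ell(x',d')-c(x')\big)\le C\sqrt\Gamma\|d'\|+C\Gamma,$$
so $E'\le C\Gamma$. We have $|f_{k+1}-f_k|+\|x_{k+1}-x_k\|^2\le C\alpha_kE_k$ and $h_{k+1}\le CE_k$. Applying $E'\le C\Gamma$ to $x_k$ and $x_{k+1}$ in both orders proves (4.3). □

**Lemma 4.3** *Let (A1)–(A4) hold. At an $h$-type iteration $E_k\le Ch_k$. At every iteration,*

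$$\alpha_k\ge\kappa\min\left\{1,\ \max\left\{\frac{R_k}{\|d_k\|^2},\frac{\sqrt{R_k-h_k}}{\|d_k\|}\right\}\right\}. \tag{4.4}$$

*Proof* If (3.4) fails, Lemma 4.1(ii) gives $(1-\xi)d_k^TB_kd_k\le Ch_k$, and then $|\Delta_k|\le Ch_k$.

By Taylor's formula, $x_k+\alpha d_k$ satisfies (3.5) as soon as
$$C\alpha^2\|d_k\|^2\le(1-\alpha)(R_k-h_k)+\alpha(1-\eta)(R_k-\Phi_k).$$
By Lemma 4.1(i), the right side is at least $(1-\eta)\max\{\alpha\mu R_k,\ R_k-h_k\}$. At an $f$-type iteration $\Delta_k\ge\kappa\|d_k\|^2$, so (3.6) holds for all $\alpha$ below a constant. Backtracking loses at most a factor $t$. □

Assumption (A5) is used only through the following lemma.

**Lemma 4.4** *Let (A2)–(A5) hold. There is a finite nonempty set $\mathcal V\subset\mathbb R$ such that $\operatorname{dist}(f(x),\mathcal V)\le Ce$ for all $x\in S$.*

*Proof* The KKT pairs with $x^*\in S$ and $\|\lambda^*\|_1\le\Lambda$ form a compact set. Cover it by finitely many neighborhoods from Definition 2.2. Let $\mathcal V$ consist of $0$ and the values of $f$ at their centers.

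It suffices to consider small $\|d\|$. Then the pair $(x,\lambda)$ of Lemma 4.1(iii) lies in one of these neighborhoods, say with center $(x^*,\lambda^*)$. Thus $y=x+d$ satisfies $\|y-x^*\|\le C\|d\|$. By (4.1),
$$f(y)\le L(y,\lambda)+C\|d\|^2\le L(x^*,\lambda)+C\|d\|^2\le f(x^*)+C\|d\|^2,$$
$$f(y)\ge L(y,\lambda^*)-\Lambda h(y)\ge f(x^*)-C\|d\|^2.$$
Finally, $|f(x)-f(y)|\le Ce$. □

We can now bound the complexity of the original rule.

**Theorem 4.1** *Let (A1)–(A5) hold. Then Algorithm A with Rule J satisfies $N(\varepsilon)\le C\varepsilon^{-2}$.*

*Proof* Suppose iteration $k+1$ is of $h$-type. Then $E_{k+1}\le Ch_{k+1}\le CR_k$, and (4.3) gives $E_k\le C(R_k+\alpha_kE_k)$. So either $\alpha_k\ge1/(2C)$ or $E_k\le2CR_k$. By (4.4), $\alpha_k\ge\kappa$ in both cases, and (3.5) gives $R_{k+1}=h_{k+1}\le(1-\kappa)R_k$. The values of $h_k$ at successive $h$-type iterations therefore decrease geometrically, and

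$$\sum_{k\text{ of }h\text{-type}}\sqrt{h_k}\le C. \tag{4.5}$$

As in Łojasiewicz-type arguments, we rescale the objective values. Let
$$\Psi(r)=\int_0^r\operatorname{dist}(r',\mathcal V)^{-1/2}\,dr'.$$
This function is increasing and Hölder continuous with exponent $\frac12$. Let $k<N(\varepsilon)$. Lemma 4.3 gives $R_k\ge\kappa\varepsilon^2$, and hence $\alpha_k\ge\kappa\varepsilon^2/e_k$.

**Case (i):** iteration $k$ is of $f$-type.

If $\Delta_k/\|d_k\|^2$ exceeds a large constant, (4.2) gives $f_{k+1}\le f_k-\alpha_k\Delta_k/2$. Otherwise $e_k\le C\|d_k\|^2$, and we use (3.6). Since $e_k$ is bounded and $\nu\le3$, in both situations
$$f_{k+1}\le\hat f_k-\kappa\alpha_ke_k^{3/2}\le\hat f_k-\kappa\varepsilon^2\sqrt{e_k}.$$
On $[f_{k+1},f_{k+1}+\kappa\varepsilon^2\sqrt{e_k}]$ the distance to $\mathcal V$ is at most $Ce_k$, by Lemma 4.4, (4.2) and $\varepsilon^2\le e_k$. Hence $\Psi(f_{k+1})\le\Psi(\hat f_k)-\kappa\varepsilon^2$.

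**Case (ii):** iteration $k$ is of $h$-type.

Here $f_{k+1}\le f_k+Ch_k$ and $\sqrt{h_k}\ge\kappa\varepsilon$. Hence $\Psi(f_{k+1})\le\Psi(\hat f_k)+C\sqrt{h_k}-\kappa\varepsilon^2$.

Induction now shows that, for every $k\le N(\varepsilon)$,
$$\Psi(f_k)\le\Psi(f_0)+C\sum_{j<k,\ j\text{ of }h\text{-type}}\sqrt{h_j}-\tfrac13\kappa\varepsilon^2k.$$
The claim follows from (4.5) and the boundedness of $\Psi\circ f$ on $S$. □

The proof for the new rule uses a penalty function that the algorithm never evaluates, in the spirit of the ghost penalties of [8].

**Theorem 4.2** *Let (A1)–(A4) hold, and run Algorithm A with Rule J′ and $\nu=2$. Then $N(\varepsilon)\le C\varepsilon^{-2}\ln(2/\varepsilon)$. If (A5) also holds, then*
$$N(\varepsilon)\le C\ln(2/\varepsilon)\qquad\text{and}\qquad\inf_k\gamma_k\ge\kappa.$$

*Proof* If the run stops, it does so with $d_k=0$ and $h_k=0$. In that case we continue it by zero steps.

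We first construct a decreasing quantity. At an $f$-type iteration, (3.6) and (4.2) give
$$f_{k+1}\le\hat f_k-\kappa\alpha_k\|d_k\|^2,\qquad f_{k+1}\le f_k-\alpha_k\Delta_k+C\alpha_k\|d_k\|^2.$$
A convex combination with a small fixed weight $\omega\in(0,1)$ on the second inequality yields

$$f_{k+1}\le(1-\omega)\hat f_k+\omega f_k-a_k+b_k, \tag{4.6}$$

with $a_k=\kappa\alpha_ke_k$ and $b_k=0$. At an $h$-type iteration, (4.6) holds with $a_k=0$ and $b_k=Ch_k$. It follows that $\hat f_{k+1}\le\hat f_k+b_k$, and then that
$$f_{k+j}\le\hat f_k-\omega^{j-1}a_k+b_k+\dots+b_{k+j-1},\qquad j=1,2,3.$$
Thus $\hat f_{k+3}\le\hat f_k-\omega^2a_k+b_k+b_{k+1}+b_{k+2}$. Define
$$W_k=\tfrac13\big(\hat f_k+\hat f_{k+1}+\hat f_{k+2}-2b_k-b_{k+1}\big)+\rho h_k.$$
Then
$$W_{k+1}-W_k\le-\tfrac13\omega^2a_k+b_k+\rho(h_{k+1}-h_k).$$

At an $h$-type iteration, Lemma 4.3 gives $\alpha_k\ge\kappa$, so $h_{k+1}\le(1-\kappa)h_k$. Fix $\rho$ so large that $W_{k+1}-W_k\le-h_k\le-\kappa E_k$ at all such iterations.

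At an $f$-type iteration, (3.5) and (4.2) give
$$h_{k+1}-(1-\alpha_k\eta\mu)h_k\le\min\{\gamma_k^2,C\alpha_k^2\}\|d_k\|^2\le C\alpha_k\gamma_k\|d_k\|^2.$$
So there is a constant $\gamma_*>0$ such that $\gamma_k\le\gamma_*$ implies $W_{k+1}-W_k\le-\kappa\alpha_kE_k$. Moreover $\alpha_k\ge\kappa\gamma_k$ by (4.4), whichever term defines $R_k$.

Let $k_0\le\infty$ be the first index with $\gamma_k\le\gamma_*$. As $\gamma_k$ is nonincreasing,

$$W_{k+1}\le W_k-\kappa\gamma_kE_k\qquad(k\ge k_0). \tag{4.7}$$

Now fix $K$ with $\varepsilon_K>0$. For $k<k_0$ we have $T_k\le C$. Hence at most $CD_K$ indices $k\le K$ precede $k_0$.

Since $W_k$ is bounded and $T_K\le K$, summing (4.7) gives
$$K\le CD_K+C\varepsilon_K^{-2}\ln(3+K).$$
Applied to all $K<N(\varepsilon)$, this proves the first assertion.

Assume (A5). The number $W_{k+2}$ involves only iterates with indices $k,\dots,k+4$. By (4.2), (4.3) and Lemma 4.4, $\operatorname{dist}(W_{k+2},\mathcal V)\le CE_k$. For $k_0\le k\le K$, the interval $[W_{k+2},W_k]$ contains $[W_{k+2},W_{k+2}+\kappa\gamma_KE_k]$, on which $\operatorname{dist}(\cdot,\mathcal V)+\varepsilon_K^2\le CE_k$. Therefore
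$$\int_{W_{k+2}}^{W_k}\frac{dr}{\operatorname{dist}(r,\mathcal V)+\varepsilon_K^2}\ge\kappa\gamma_K.$$
The intervals $[W_{k+2},W_k]$ cover almost every point at most twice. They lie in a fixed bounded interval, over which the integral is at most $CD_K$. Adding the indices before $k_0$, we obtain
$$K\le CD_K\ln(3+T_K).$$
The same inequality holds for each $j\le K$, so $T_K\le C\ln(3+T_K)$. Hence $T_K\le C$, which gives $\gamma_K\ge\kappa$ and $K\le CD_K$. For $K<N(\varepsilon)$ we have $D_K\le1+\ln(1/\varepsilon)$, and the proof is complete. □

## 5 Lower bounds

In this section $\mathcal I=\emptyset$, and we assume only (A2) and (A3). All parameter values of Sect. 3 are allowed, including $\nu=2$.

Let $x^*$ be a nondegenerate KKT point. For $x$ near $x^*$ we have $\Phi=0$. The linear system $\nabla_xL(x,\lambda)+Bd=0$, $\ell(x,d)=0$ in $(d,\lambda)$ has a uniformly bounded inverse. Its solution is small in $d$, and so solves (3.1). Together with the KKT error bound this gives

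$$\kappa\|x-x^*\|\le\|d\|\le C\|x-x^*\|,\qquad\|\lambda-\lambda^*\|\le C\|x-x^*\|,\qquad\Delta=d^TBd-\lambda^Tc(x). \tag{5.1}$$

The same statements hold for (3.3). Also $\|d\|\le C\operatorname{res}(x,\lambda')$ for every $\lambda'$, so the bounds below apply equally to a stopping test on the KKT residual.

### 5.1 Motion in a narrow tube

We need the constraints to be curved.

- (A6) For some $w\in\mathbb R^m$, the function $\psi=w^Tc$ has a positive definite Hessian at $x^*$.

This holds, for example, for the usual quadratic equations of spheres, ellipsoids and orthogonality constraints.

**Lemma 5.1** *Let $x^*$ be nondegenerate and satisfy (A6). For each sufficiently small $s>0$ there is $\kappa_s>0$ with the following property. If $\|x_K-x^*\|\le s/2$ and $h_k\le R$ for all $k\ge K$, then $\|x_k-x^*\|\le s$ for all iterates with $K\le k\le K+\kappa_s/R$.*

*Proof* Take $s$ so small that all trial points generated from the $s$-ball lie in a ball where (5.1) holds and $\psi$ is strongly convex. By decreasing $\kappa_s$, we may assume that $R$ is small relative to $s$. Note that $|\psi|\le Ch$ and $\nabla\psi(x)^Td=-\psi(x)$.

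Let $k\ge K$ with $\|x_k-x^*\|\le s$, and put $p_k=x_{k+1}-x_k$. If $p_k=\alpha_kd_k$, strong convexity gives

$$\kappa\|p_k\|^2\le\psi_{k+1}-\psi_k+\alpha_k\psi_k. \tag{5.2}$$

If the step is corrected, then
$$\kappa\|d_k\|^2\le\psi(x_k+d_k)\le C\|\tilde d_k\|,\qquad\kappa\|\tilde d_k\|^2\le\psi_{k+1}\le CR.$$
Consequently

$$\|p_k\|\le CR^{1/4}\ \text{ for every step},\qquad\|d_k\|\le CR^{1/4}\ \text{ for a corrected step}. \tag{5.3}$$

Suppose the iterates leave the $s$-ball, and let $k_2>K$ be the first index at which they do. Let $k_1<k_2$ be the last index with $\|x_{k_1}-x^*\|\le s/2$. By (5.3),
$$P:=\sum_{k_1<k<k_2}\|p_k\|\ge s/4.$$
For the indices in this sum $\|d_k\|\ge\kappa s$. So the steps are not corrected, and $\alpha_k\le C\|p_k\|/s$. Summing (5.2) over them gives
$$\sum\|p_k\|^2\le CR(1+P/s)\le CRP/s.$$
By the Cauchy–Schwarz inequality, $k_2-k_1-1\ge P^2/\sum\|p_k\|^2\ge\kappa s^2/R$. □

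**Theorem 5.1** *Let $m<n$, and let $x^*$ be a nondegenerate local maximizer of $f$ on $\mathcal D$ that satisfies (A6) and $\lambda^*\ne0$. For every sufficiently small $\varepsilon$ there is $x_0$ with $\|x_0-x^*\|\le C\varepsilon$ from which every run with Rule J has $N(\varepsilon)\ge\kappa\varepsilon^{-2}$.*

*Proof* The reduced Hessian is negative definite. So for large $\varrho$ the function
$$G(x)=f(x^*)-L(x,\lambda^*)+\tfrac\varrho2\|c(x)\|^2$$
is strongly convex near $x^*$, with minimum value $0$ at $x^*$. By (5.1),
$$\nabla G(x)^Td=d^TBd-(\lambda-\lambda^*)^Tc(x)-\varrho\|c(x)\|^2\ge\kappa\|x-x^*\|^2-C\|x-x^*\|h(x).$$
Hence there is $\kappa_1>0$ such that, near $x^*$,

$$h(x)\le\kappa_1\|x-x^*\|\quad\Longrightarrow\quad G(x+\alpha d)\ge G(x)\quad(0\le\alpha\le1). \tag{5.4}$$

For such $x$, the point $y=x+d$ satisfies $\|y-x^*\|\ge\kappa\|x-x^*\|$ and $h(y)\le C\|x-x^*\|^2$. If $x$ lies in a small enough $s$-ball, (5.4) therefore applies to the correction at $y$ as well. Thus no trial point decreases $G$.

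Let $J_*$ be the Jacobian of $c$ at $x^*$. Choose a unit vector $z$ with $J_*z=0$ and a vector $\bar z$ with $J_*\bar z=\lambda^*$. Put $x_0=x^*+\delta z+A_0\delta^2\bar z$. By (5.1), as $\delta\to0$,
$$\Delta_0\le\big(C-A_0\|\lambda^*\|^2+o(1)\big)\delta^2,$$
where $C$ does not depend on $A_0$. Fix $A_0$ large. For small $\delta$, iteration $0$ is then of $h$-type, so $h_k\le R_0=h_0\le C\delta^2$ for all $k$.

By Lemma 5.1, the iterates remain in the $s$-ball for $k\le\kappa\delta^{-2}$. For these $k$, the inequality $G(x_k)\ge G(x_0)$ implies $\|x_k-x^*\|\ge\kappa\delta\ge h_k/\kappa_1$, and hence $G(x_{k+1})\ge G(x_0)$. By induction and (5.1), $\|d_k\|\ge\kappa\delta$ throughout. Take $\delta$ to be a large multiple of $\varepsilon$. □

### 5.2 Random starting points

For $a,b>0$ consider

$$
(EP)\qquad\min_{x\in\mathbb R^3}-\tfrac12x^TAx\quad\text{s.t.}\quad c(x)=\tfrac12(\|x\|^2-1)=0,\qquad A=\operatorname{diag}(1+a+b,\ 1+b,\ 1).
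$$

Its KKT points are the signed coordinate vectors, and all are nondegenerate. The minimizers are $(\pm1,0,0)$.

**Corollary 5.1** *On (EP), the supremum of $N(\varepsilon)$ over $\frac12\le\|x_0\|\le2$ is $\Theta(\varepsilon^{-2})$ for Rule J. For Rule J′ with $\nu=2$ it is $\mathcal O(\ln(1/\varepsilon))$.*

*Proof* The number $\ell(x,d)$ lies between $0$ and $c(x)$. By convexity of $c$, every trial point satisfies $c(\hat x)\ge\min\{c(x),0\}$. Since also $h_k\le h_0+1$, all these runs satisfy (A1)–(A5) with one fixed annulus $S$. Apply Theorems 4.1 and 4.2, and Theorem 5.1 at $(0,0,1)$, where $\lambda^*=1$. □

For the rest of this section, $B_k=\tilde B_k=I$ and $x^*$ is the saddle point $(0,1,0)$. Put
$$u=x^{(1)}/x^{(2)},\qquad v=x^{(3)}/x^{(2)},\qquad z=\sqrt{u^2+v^2},\qquad\theta=x^TAx/\|x\|^2\ge1.$$
Then $(u,v,c)$ are smooth coordinates near $x^*$. At points near $x^*$ with $c(x)=h\ge0$ we have $d=(A-\theta I)x-hx/\|x\|^2$, and the two terms are orthogonal. Direct computation gives

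$$\|d\|^2=(a^2u^2+b^2v^2)\big(1+\mathcal O(z^2+h)\big)+h^2/\|x\|^2,\qquad\Delta\le\|d\|^2-h. \tag{5.5}$$

The coordinates of $x+\alpha d$ are

$$u_+=\Big(1+\frac{\alpha a}\varpi\Big)u,\qquad v_+=\Big(1-\frac{\alpha b}\varpi\Big)v,\qquad c_+=(1-\alpha)h+\tfrac12\alpha^2\|d\|^2, \tag{5.6}$$

where $\varpi=1+\alpha(1+b-\theta-h/\|x\|^2)=1+\mathcal O(z^2+h)$. A corrected step consists of two such steps with $\alpha=1$. In particular, near $x^*$ the inequality $c\ge0$ is preserved and $|u|$ does not decrease.

**Theorem 5.2** *Consider (EP) with $\frac13\le b<1$, identity matrices and Rule J. Let $x_0$ be random, with a density bounded away from zero near $x^*$. Let $N_*$ be the first $k$ at which $x_k$ is within distance $1$ of a minimizer, and put*
$$\chi=\frac12+\frac{\ln(1+a)}{2\ln\frac1{1-b}}.$$
*Then, for all small $\varepsilon$ and all large $j$,*
$$\mathbb P\big(N(\varepsilon)\ge\kappa\varepsilon^{-2}\big)\ge\kappa\varepsilon^{2\chi},\qquad\mathbb P(N_*>j)\ge\kappa j^{-\chi}.$$
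*If $a\le b$, then $\chi<1$, so $\mathbb E\,N(\varepsilon)\ge\kappa\varepsilon^{-2(1-\chi)}\to\infty$ and $\mathbb E\,N_*=\infty$.*

*Proof* Put $q=1-b$ and $Q=1+a$, so that $q/Q=q^{2\chi}$. Fix a small $s$ as in Lemma 5.1, and then small constants $\iota,\bar v>0$. Given an integer $K$, consider the starting points with
$$\bar v\le v_0\le2\bar v,\qquad v_0^2\le c(x_0)\le2v_0^2,\qquad\tfrac12\iota(q/Q)^K\le u_0/v_0\le\iota(q/Q)^K.$$
They have probability at least $\kappa q^{2\chi K}$. We claim that, for $0\le k\le K$,

$$\frac{u_k}{Q^ku_0},\ \frac{v_k}{q^kv_0}\in[\tfrac12,2],\qquad h_k\le2q^{2k-2}v_0^2,\qquad\|d_k\|^2\le h_k. \tag{5.7}$$

The first two conditions imply $u_k\le4\iota v_k$ and, by (5.5),

$$\|d_k\|^2=b^2v_k^2\big(1+\mathcal O(\iota^2+\bar v^2)\big)\le v_k^2. \tag{5.8}$$

This proves (5.7) for $k=0$.

Suppose (5.7) holds up to some $k<K$. Then $\Delta_k\le0$ by (5.5), so the iteration is of $h$-type and $R_k=h_k$. The full step is accepted, because
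$$h(x_k+d_k)=\tfrac12\|d_k\|^2\le(1-\eta)h_k.$$
By (5.6), the ratios $u_{k+1}/(Qu_k)$ and $v_{k+1}/(qv_k)$ are $1+\mathcal O(q^{2k}\bar v^2)$. These errors are summable, so the first condition holds at $k+1$ when $\bar v$ is small, independently of $K$. The second follows from $h_{k+1}\le v_k^2/2$. Finally, (5.8) and $q^2\le\frac49$ give
$$\|d_{k+1}\|^2=q^2\|d_k\|^2\big(1+\mathcal O(\iota^2+\bar v^2)\big)\le\tfrac12\|d_k\|^2=h_{k+1}.$$
The claim follows.

Iteration $K$ is thus of $h$-type as well, and $h_k\le h_K\le Cq^{2K}$ for all $k\ge K$. By (5.7) and Lemma 5.1, the iterates stay in the $s$-ball for all $k\le K+\kappa q^{-2K}$. Throughout this time $\|d_k\|\ge\kappa q^K$: for $k\le K$ use (5.8), and for $k\ge K$ use $u_k\ge u_K\ge\kappa q^K$.

Taking $q^K$ of the order of a suitable multiple of $\varepsilon$, respectively $j^{-1/2}$, proves the two tail bounds. If $a\le b$, then $qQ<1$, which is equivalent to $\chi<1$. □

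For example, let $A=\operatorname{diag}(2,\frac32,1)$ and let $x_0$ be uniform on $\frac12\le\|x\|\le2$. Then $\chi=\frac12\log_23$, and Rule J has $\mathbb E\,N(\varepsilon)\ge\kappa\varepsilon^{-0.41}$. Rule J′ with $\nu=2$ needs $\mathcal O(\ln(1/\varepsilon))$ iterations from every point of this set.

### 5.3 Arbitrary nonincreasing sequences

One might hope to avoid the slowdown by reducing $R_k$ more cautiously, as in [15]. The next theorem rules this out within Algorithm A. The sequence may depend in any way on the problem and on $x_0$, but not on $\varepsilon$.

**Theorem 5.3** *Consider (EP) with identity matrices, $a\ge2$, $b\ge4$ and $b\notin\{t^{-l}:l\in\mathbb N\}$. There are $\bar R,\kappa>0$ with the following property. For each feasible $x_0$, fix a run of Algorithm A with any admissible sequence $\bar R\ge R_0\ge R_1\ge\cdots$. Then*
$$\limsup_{\varepsilon\to0}\ \varepsilon^2\sup_{x_0\in\mathcal D}N(\varepsilon)\ge\kappa.$$

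*Proof* The assumption on $b$ gives $\inf_l|1-t^lb|>0$. By (5.6), we may choose $s$ in Lemma 5.1 so small that every iteration starting in the $s$-ball with $u_k>0$ and $c(x_k)\ge0$ satisfies

$$u_k\le u_{k+1}\le Cu_k,\qquad z_{k+1}\ge\kappa z_k,\qquad z_{k+1}\ge2z_k\ \text{ if }\alpha_k=1. \tag{5.9}$$

Take feasible starting points near $x^*$ with $v_0=\bar v$ and $0<u_0<\bar v$, where $\bar v$ is a small constant. Let $k^*\le\infty$ be the first index outside the $s$-ball.

We first show that $k^*\to\infty$ as $u_0\to0$. By (5.6), an uncorrected step can increase $|v|$ only by changing its sign, and then $|v_{k+1}|\le C\|p_k\|\le C\bar R^{1/4}$. By (5.1) and (5.3), a corrected step ends within $C\bar R^{1/4}$ of $x^*$. Thus
$$|v_k|\le\max\{\bar v,C\bar R^{1/4}\},\qquad h_k\le\bar R\qquad(k\le k^*).$$
Fix $\bar v$ and $\bar R\le\frac12$ small relative to $s$. Leaving the ball then requires $u_{k^*}\ge\kappa$, and (5.9) gives $k^*\ge\kappa\ln(1/u_0)-C$.

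Let $\delta=\inf_{k<k^*}z_k$, so that $\delta\ge u_0>0$. By (5.5), there is a constant $\kappa_2>0$ with

$$N(\kappa_2\delta)\ge k^*. \tag{5.10}$$

**Case (i):** $\delta$ stays bounded away from zero as $u_0\to0$.

Then (5.10) gives $\sup_{x_0}N(\varepsilon)=\infty$ for all small $\varepsilon$.

**Case (ii):** there are runs with arbitrarily small $\delta$.

Take such a run with $2\delta<\bar v$, and let $K\ge1$ be the first index with $z_K\le2\delta$. By (5.9), $\alpha_{K-1}<1$ and $z_{K-1}\le C\delta$. So the full step was rejected at iteration $K-1$. Since $f$ is concave, the full step satisfies (3.6) whenever that test is applied. It must therefore have violated (3.5). As $\eta<\frac12$, this gives
$$R_{K-1}<\|d_{K-1}\|^2\le C\delta^2+h_{K-1}^2\le C\delta^2+\tfrac12R_{K-1}.$$
By monotonicity, $h_k\le C\delta^2$ for all $k\ge K$. For small $\delta$, Lemma 5.1 yields $k^*\ge\kappa\delta^{-2}$, and (5.10) finishes the proof. □

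**Remark 5.1** Multiplying $c$ by a positive constant rescales $h$ and leaves the directions unchanged. After such a scaling, Theorem 5.3 holds with any prescribed $\bar R$, including the value $h_0+1=1$ used in [17].

## 6 Local convergence

The exponent $\nu>2$ and the clause in Remark 3.1 serve in [17] to avoid the Maratos effect. With suitable $\xi$ and $\vartheta$, the new rule needs neither. For a KKT pair $(x^*,\lambda^*)$, let $H=\nabla^2_{xx}L(x^*,\lambda^*)$, and let $P_{\mathcal C}$ be the projection onto the critical cone $\mathcal C$ at $x^*$.

**Theorem 6.1** *Let (A1)–(A5) hold. Use Rule J′ with $\nu=2$, $\vartheta>0$, $\xi>\frac12$ and $\eta_f<1-\frac1{2\xi}$. Suppose that $x_k$ converges to a KKT point $x^*$ at which the Mangasarian–Fromovitz condition holds and the multiplier $\lambda^*$ is unique. Suppose also that*
$$\|x_k+d_k-x^*\|=o(\|x_k-x^*\|),\qquad\|P_{\mathcal C}((B_k-H)d_k)\|=o(\|d_k\|),$$
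*and that $\|\tilde d_k\|=o(\|d_k\|)$ for the corrections that are computed. Then $\alpha_k=1$ for all large $k$, and $x_k\to x^*$ superlinearly.*

These are the properties of the steps on which [17, Sect. 5] relies. Here they are hypotheses.

*Proof* Consider large $k$ at which the first trial point is rejected. By the constraint qualification, $\Phi_k=0$, problem (3.3) is consistent, and its multipliers $\tilde\lambda_k$ are bounded. By uniqueness, $\tilde\lambda_k\to\lambda^*$. Put $\hat x=x_k+d_k+\tilde d_k$.

Lemma 4.3 and Theorem 4.2 give $R_k\ge\kappa\|d_k\|^2$, whereas $h(\hat x)=\mathcal O(\|\tilde d_k\|^2)=o(\|d_k\|^2)$. So (3.5) holds.

It remains to check (3.6) at $f$-type iterations. The KKT conditions of (3.3) and the inequality $\tilde\lambda_k^T\ell(x_k,d_k)\le0$ give
$$f(\hat x)=L(x_k+d_k,\tilde\lambda_k)+o(\|d_k\|^2)\le f_k-\Delta_k+\tfrac12d_k^THd_k+o(\|d_k\|^2).$$
Along a subsequence with $\Delta_k/\|d_k\|^2\to\infty$, this implies (3.6).

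Along a subsequence with $\Delta_k=\mathcal O(\|d_k\|^2)$, condition (3.4) gives $h_k=\mathcal O(\|d_k\|^2)$. Since $x_k-x^*=-d_k+o(\|d_k\|)$, every limit point of $-d_k/\|d_k\|$ lies in $\mathcal C$. The projection condition then gives
$$d_k^THd_k\le d_k^TB_kd_k+o(\|d_k\|^2)\le(1/\xi+o(1))\Delta_k.$$
Hence $f_k-f(\hat x)\ge(1-\frac1{2\xi}-o(1))\Delta_k$, and (3.6) holds again.

So $\alpha_k=1$ eventually, and the assumed estimates give the superlinear rate. □

## 7 Conclusion

A nonincreasing forcing sequence can be permanently narrowed by a passage near a KKT point that is not a minimizer. In the line search framework of [17], this costs order $\varepsilon^{-2}$ iterations on fixed eigenvalue problems. With identity Hessian approximations it also produces heavy-tailed running times, and Theorem 5.3 shows that a more cautious monotone update does not remove the worst case. Under (A1)–(A5) and with $\nu=2$, a sequence that can grow again gives a uniform logarithmic bound, still without a penalty function or a filter.

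We have not extended Theorems 5.2 and 5.3 to quasi-Newton matrices. Our lower bounds also do not cover trust funnel methods that scale their normal and tangential steps separately, since the proof of Lemma 5.1 uses a common step size.
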